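\documentclass{article}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\NCut}{NCut}

\title{Inhomogeneous Hypergraph Clustering:\\ A Short Proof for All Hyperedge Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inhomogeneous hypergraph clustering lets the cost of cutting a hyperedge depend on how it is cut. Li and Milenkovic obtained a quadratic approximation for submodular costs by showing that an explicit linear map turns each hyperedge into a weighted clique with comparable cuts. Their proof treats each hyperedge size up to seven, and each cut size, separately. We replace these cases by one telescoping sum, which expresses the distortion of a cut as a weighted average of explicit numbers. The argument gives the same constants for the same map and works for hyperedges of every size $n$. We also prove, without solving linear programs, that the map is optimal among linear maps for every $n$. This confirms the conjecture of Li and Milenkovic. The optimal distortion is asymptotic to $2^n/(\pi n)$.
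\end{abstract}

\section{Introduction}

Spectral clustering finds a sparse cut of a graph from an eigenvector of its Laplacian. When the data describe relations among more than two objects, the natural model is a hypergraph, and a common approach is to replace every hyperedge by a clique and cluster the resulting graph~\cite{agarwal,zhou,benson}. The quality of the answer depends on how much this projection distorts the cuts.

Li and Milenkovic~\cite{LM} introduced inhomogeneous hyperedges, whose different splits may have different costs. Their quadratic approximation guarantee combines the classical Cheeger inequality with a projection theorem~\cite[Theorem~3.3]{LM}, which is where the difficulty lies. The theorem says that, for symmetric submodular costs, one explicit linear formula gives nonnegative clique weights with distortion at most $1,1,3/2,2,4,6$ on hyperedges of sizes $2,\dots,7$. For sizes four to seven its proof consists of ten cases. Each expands the projected cut in the values of the cost function and uses two specially chosen lists of submodular inequalities, one for each bound. The authors also showed these constants to be optimal among linear maps, and conjectured that feasibility and optimality hold for all sizes~\cite[Remark~3.2]{LM}.

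The main contribution of this paper is a one-page proof of the projection theorem that treats all sizes at once (Appendix~\ref{app:main}). The cost of a cut and its projected cost turn out to be sums of the \emph{same} nonnegative terms, so it suffices to compare coefficients. We also prove the other three theorems of~\cite[Section~3]{LM}, including optimality for all sizes. The theorems are numbered as in~\cite{LM}, and their proofs are in the appendices.

\section{Preliminaries and Problem Formulation}

Let $\cH=(V,E)$ be a hypergraph whose hyperedges have at least two vertices. Each $e\in E$ carries a \emph{weight function} $w_e:2^e\to\mathbb{R}_{\geq0}$, by which we always mean one with $w_e(\emptyset)=0$ and $w_e(S)=w_e(e\setminus S)$. The degrees $d_v=\sum_{e\ni v}w_e(\{v\})$ are assumed positive. For a nonempty proper subset $S$ of $V$, put
\[
\vol_\cH(S)=\sum_{v\in S}d_v,\qquad
\vol_\cH(\partial S)=\sum_{e\in E}w_e(e\cap S),
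\]
\[
\NCut_\cH(S)=\frac{\vol_\cH(\partial S)}{\vol_\cH(S)}+\frac{\vol_\cH(\partial S)}{\vol_\cH(V\setminus S)}.
\]
The goal is to approximate $\alpha_\cH=\min_S\NCut_\cH(S)$. We use the same notation for weighted graphs, and abbreviate $T\cup\{u\}$ to $T+u$.

\section{Inhomogeneous Hypergraph Clustering Guarantees}

The algorithm of~\cite{LM} has three steps. First, for each hyperedge $e$ it chooses real weights $w^{(e)}_{uv}$ on the unordered pairs in $e$, and a \emph{distortion} $\beta^{(e)}$, such that
\begin{equation}\label{feas}
w_e(S)\leq\sum_{u\in S,\;v\in e\setminus S}w^{(e)}_{uv}\leq\beta^{(e)}w_e(S)
\qquad\text{for all }S\subseteq e.
\end{equation}
Second, it forms the graph $\cG$ on $V$ with weights $w_{uv}=\sum_{e\supseteq\{u,v\}}w^{(e)}_{uv}$. Third, it applies spectral partitioning to $\cG$, as recalled in Appendix~\ref{app:spectral}, and obtains a set $S^*$.

\begin{theorem}[\cite{LM}]\label{thm:spectral}
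Assume that \eqref{feas} holds for every $e$ and that all $w_{uv}$ are nonnegative. With $\beta^*=\max_e\beta^{(e)}$ and $\alpha^*=\NCut_\cH(S^*)$, we have
\[
\alpha_\cH^2\leq(\alpha^*)^2\leq 8(\beta^*)^3\alpha_\cH .
\]
\end{theorem}

It remains to find nonnegative solutions of \eqref{feas}. From now on we fix a hyperedge $e$ and write $n=|e|$ and $f=w_e$.

\medskip\noindent\textbf{Submodular weights.}
The projection is most easily written in terms of second differences.

\begin{definition}
A function $f:2^e\to\mathbb{R}$ is \emph{submodular} if $f(X)+f(Y)\geq f(X\cap Y)+f(X\cup Y)$ for all $X,Y\subseteq e$. Its \emph{second differences} are
\[
\Delta_{uv}f(T)=f(T+u)+f(T+v)-f(T)-f(T+u+v),
\qquad u\neq v,\quad T\subseteq e\setminus\{u,v\}.
\]
\end{definition}

The second differences of a submodular function are nonnegative by definition. Conversely, a function with nonnegative second differences is submodular~\cite[Theorem~44.1]{schrijver}; we need this standard converse only for Theorem~\ref{thm:opt}. The projection of Li and Milenkovic is
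\begin{equation}\label{proj}
w^*_{uv}=\sum_{T\subseteq e\setminus\{u,v\}}\frac{\Delta_{uv}f(T)}{2(|T|+1)(n-1-|T|)}.
\end{equation}
Indeed, for a set $X$ of size $k$, the coefficient of $f(X)$ in \eqref{proj} is
\[
\frac{1}{2k(n-k)},\qquad -\frac{1}{2(k+1)(n-k-1)},\qquad\text{or}\qquad-\frac{1}{2(k-1)(n-k+1)},
\]
according as $X$ contains one, neither or both of $u,v$. Since $f(\emptyset)=f(e)=0$, this is the formula in~\cite[Theorem~3.3]{LM}.

For $1\leq s<n$, let $\varepsilon_{n,s}\in\{0,1,2\}$ be the number of even entries of the pair $(s,n-s)$, and define
\begin{equation}\label{beta}
m_s=s\binom{s-1}{\lfloor (s-1)/2\rfloor},\qquad
\beta_{n,s}=\frac{4\,m_s\,m_{n-s}}{n^2-\varepsilon_{n,s}^2},\qquad
\beta_n=\max_{1\leq s<n}\beta_{n,s}.
\end{equation}

\begin{theorem}[Projection theorem]\label{thm:main}
For every $n\geq2$ and every submodular weight function $f$, the weights \eqref{proj} are nonnegative and satisfy \eqref{feas} with $\beta^{(e)}=\beta_n$.
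\end{theorem}

Substituting $m_1,\dots,m_7=1,2,6,12,30,60,140$ in \eqref{beta} gives Table~\ref{tab}. For $n\leq7$, its last row is exactly the list of constants in~\cite{LM}.

\begin{table}[h]
\centering
\caption{The distortion of the projection \eqref{proj}.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{c|c|c|c|c|c|c|c}
$n$ & 2 & 3 & 4 & 5 & 6 & 7 & 8\\ \hline
$\beta_{n,1},\dots,\beta_{n,\lfloor n/2\rfloor}$ & $1$ & $1$ & $\frac32,\frac43$ & $2,2$ & $\frac{10}3,3,4$ & $5,5,6$ & $\frac{35}4,8,\frac{45}4,\frac{48}5$\\ \hline
$\beta_n$ & $1$ & $1$ & $\frac32$ & $2$ & $4$ & $6$ & $\frac{45}4$
\end{tabular}
\end{table}

The proof fixes a cut $S$ and averages $\Delta_{uv}f(T)$ over $u\in S$, $v\notin S$ and the sets $T$ with $i$ elements in $S$ and $j$ outside. These averages $D_{ij}\geq0$ sum to $2f(S)$. Twice the projected cut is $\sum\rho_{ij}D_{ij}$, where the numbers $\rho_{ij}$ do not depend on $f$ and lie between $1$ and $\beta_{n,|S|}$.

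\begin{example}
The last case of the proof in~\cite{LM} is $n=7$, $|S|=3$. Here
\[
(\rho_{ij})=\begin{pmatrix}2&18/5&3&1\\ 12/5&6&6&12/5\\ 1&3&18/5&2\end{pmatrix},
\]
so the projected cut lies between $f(S)$ and $6f(S)$.
\end{example}

\begin{remark}
As in~\cite{LM}, a partially specified weight function that has a submodular completion is handled by applying the theorem to the completion.
\end{remark}

\noindent\textbf{Optimality and consistency.}
No linear map improves on \eqref{proj}, even if it may output negative weights. Together with Theorem~\ref{thm:main}, the next result proves the conjecture in~\cite[Remark~3.2]{LM}.

\begin{theorem}\label{thm:opt}
Let $n\geq2$, and let $L_{uv}$ be linear functionals indexed by the pairs in $e$. If the weights $L_{uv}(f)$ satisfy \eqref{feas} with $\beta^{(e)}=\beta$ for every submodular weight function $f$, then $\beta\geq\beta_n$.
\end{theorem}

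Finally, the projection recovers a graph from its cut function, up to scale.

\begin{theorem}[\cite{LM}]\label{thm:cons}
If $f$ is the cut function of a graph on $e$ with edge weights $g_{uv}$, then $w^*_{uv}=\frac{2^n-2}{n(n-1)}\,g_{uv}$.
\end{theorem}

\section{Related Work and Discussion}

The closest work is~\cite{LM}, and we know of no other proof of its projection theorem. The map \eqref{proj} and its constants for $n\leq7$ are due to Li and Milenkovic. So is the grouping of its terms into second differences, which they use to prove nonnegativity. They then return to the values of $f$ to estimate the cuts. Our proof keeps the second differences and expands $f(S)$ in them too, so there are no inequalities to choose.

Their optimality proof reduces to permutation-invariant maps and tests these on finitely many functions, and we follow that plan. They finish by solving a linear program for each size, listing the test functions for $n=4,5,6$ and omitting the list for $n=7$. We use two explicit families that work for every $n$.

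The tools are familiar from other settings. For entropy, $\Delta_{uv}f(T)$ is a conditional mutual information, and our telescoping sum is an averaged form of the chain rule; see~\cite{MT} for chain rules for submodular functions. Set functions invariant under the permutations that preserve a partition, and their elemental inequalities, are studied by Chen and Yeung~\cite{CY}. The reduction to second differences in Appendix~\ref{app:opt} parallels the derivation of interaction indices from linearity, symmetry and dummy axioms in cooperative game theory~\cite{GR}. Appendix~\ref{app:spectral} is the classical proof of Cheeger's inequality (see~\cite{chung}) together with the comparison made in~\cite{LM}. It is included for completeness and is not new.

Devanur et al.~\cite{devanur} showed that a Gomory--Hu tree of $f$ solves \eqref{feas} with distortion $n-1$. Their construction is nonlinear. It says nothing about the map \eqref{proj}, and its bound is weaker than $\beta_n$ for $3\leq n\leq6$. Other work avoids projections by using nonlinear Laplacians~\cite{LM2,yoshida}, and so concerns different algorithms.

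\section{Applications}

\textbf{Clustering with hyperedges of any size.}
By Theorems~\ref{thm:spectral} and~\ref{thm:main}, on every hypergraph with submodular weights the algorithm of~\cite{LM} with the projection \eqref{proj} returns a set with
\[
\NCut_\cH(S^*)\leq\Big(\max_{e\in E}\beta_{|e|}\Big)^{3/2}\sqrt{8\alpha_\cH}.
\]

\noindent\textbf{The cost of linearity.}
Stirling's formula gives $m_s=2^s\sqrt{s/(2\pi)}\,(1+O(1/s))$. Hence, uniformly in $s$,
\[
\beta_{n,s}=\frac{2^{n+1}}{\pi n^2}\Big(\sqrt{s(n-s)}+O(\sqrt n)\Big),
\qquad\text{and so}\qquad \beta_n\sim\frac{2^n}{\pi n}.
\]
This determines the growth of the best linear distortion, for which~\cite{LM} gave the lower bound $\Omega(2^n/n^2)$. Already at $n=8$, every linear map has a larger worst-case distortion than the Gomory--Hu tree.

\appendix

\section{Proof of Theorem~\ref{thm:spectral}}\label{app:spectral}

Summing \eqref{feas} over hyperedges shows that each cut value and each degree of $\cG$ is between $1$ and $\beta^*$ times its counterpart in $\cH$. Therefore
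\begin{equation}\label{compare}
\NCut_\cG(S)\leq\beta^*\NCut_\cH(S),\qquad \NCut_\cH(S)\leq\beta^*\NCut_\cG(S).
\end{equation}

Let $\mu_v$ be the degrees of $\cG$, and put $\|x\|^2=\sum_v\mu_vx_v^2$ and $Q(x)=\sum_{\{u,v\}}w_{uv}(x_u-x_v)^2$. Spectral partitioning finds a vector $x\neq0$ that minimizes $Q(x)/\|x\|^2$ subject to $\sum_v\mu_vx_v=0$. The minimum $\lambda$ is the second eigenvalue of the normalized Laplacian. The algorithm sorts the vertices by $x_v$ and returns the nontrivial prefix cut $S^*$ of least $\NCut_\cG$. Call this least value $\alpha$.

The vector $1_S-\vol_\cG(S)/\vol_\cG(V)$ satisfies the constraint and has quotient $\NCut_\cG(S)$. Thus $\lambda\leq\beta^*\alpha_\cH$ by \eqref{compare}.

Subtract a weighted median from $x$ to obtain $y$ such that $\{y>0\}$ and $\{y<0\}$ each have at most half of the volume. Then $\|y\|\geq\|x\|$, so $Q(y)=Q(x)\leq\lambda\|y\|^2$. Put $z_v=y_v|y_v|$. Each set $\{z>t\}$ gives a prefix cut, whose value is at least $\alpha/2$ times the smaller of the volumes of its sides. The smaller side is $\{z>t\}$ for $t>0$ and its complement for $t<0$. Integrating over $t\in\mathbb{R}$ and applying Cauchy--Schwarz gives
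\begin{align*}
\frac\alpha2\|y\|^2\leq\sum_{\{u,v\}}w_{uv}|z_u-z_v|
&\leq\sum_{\{u,v\}}w_{uv}|y_u-y_v|\,(|y_u|+|y_v|)\\
&\leq\sqrt{Q(y)}\,\sqrt{2\|y\|^2}\leq\sqrt{2\lambda}\,\|y\|^2 .
\end{align*}
Hence $\alpha^2\leq8\lambda$, and \eqref{compare} yields $(\alpha^*)^2\leq(\beta^*)^2\alpha^2\leq8(\beta^*)^3\alpha_\cH$. The inequality $\alpha_\cH\leq\alpha^*$ holds by definition. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Every term of \eqref{proj} is nonnegative, so $w^*_{uv}\geq0$. Condition \eqref{feas} is trivial for $S=\emptyset$ and $S=e$. Fix any other $S$, and let $s=|S|$ and $r=n-s$.

\medskip\noindent\textbf{Two sums with the same terms.}
The \emph{type} of a set $X\subseteq e$ is the pair $(|X\cap S|,|X\setminus S|)$. Let $F(a,b)$ be the average of $f$ over the sets of type $(a,b)$. For $0\leq i<s$ and $0\leq j<r$, there are
\[
N_{ij}=s\binom{s-1}{i}\cdot r\binom{r-1}{j}
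\]
triples $(u,v,T)$ with $u\in S$, $v\in e\setminus S$ and $T\subseteq e\setminus\{u,v\}$ of type $(i,j)$. For a uniformly random such triple, each of $T$, $T+u$, $T+v$ and $T+u+v$ is, by symmetry, uniform among the sets of its type. So the average of $\Delta_{uv}f(T)$ over these triples is
\[
D_{ij}=F(i+1,j)+F(i,j+1)-F(i,j)-F(i+1,j+1),
\]
and $D_{ij}\geq0$ by submodularity. The sum of the $D_{ij}$ telescopes in both indices to $F(s,0)+F(0,r)-F(0,0)-F(s,r)=2f(S)$. Grouping the terms of \eqref{proj} by type, we obtain
\begin{equation}\label{key}
f(S)=\frac12\sum_{i,j}D_{ij},\qquad
\sum_{u\in S,\;v\in e\setminus S}w^*_{uv}=\frac12\sum_{i,j}\rho_{ij}D_{ij},
\end{equation}
where
\[
\rho_{ij}=\frac{N_{ij}}{k(n-k)},\qquad k=i+j+1.
\]
It now suffices to show that $\min\rho_{ij}=1$ and $\max\rho_{ij}=\beta_{n,s}$.

\medskip\noindent\textbf{The coefficients increase towards the center.}
The step $i\to i+1$ brings $i$ strictly closer to $(s-1)/2$ exactly when $s-1-i\geq i+2$. In that case
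\[
\frac{\rho_{i+1,j}}{\rho_{ij}}=\frac{s-1-i}{i+1}\cdot\frac{k}{k+1}\cdot\frac{n-k}{n-k-1}>1,
\]
because the first factor is at least $\frac{i+2}{i+1}\geq\frac{k+1}{k}$. The formula for $\rho_{ij}$ is unchanged by the reflection $(i,j)\mapsto(s-1-i,r-1-j)$ and by exchanging $(s,i)$ with $(r,j)$. Hence $\rho_{ij}$ increases under every unit step that brings $i$ strictly closer to $(s-1)/2$, or $j$ strictly closer to $(r-1)/2$.

The minimum is therefore attained at a corner of the array. The corner values are
\[
\rho_{s-1,0}=\rho_{0,r-1}=1,\qquad \rho_{0,0}=\rho_{s-1,r-1}=\frac{sr}{s+r-1}\geq1.
\]
The maximum is attained where both offsets $i-\frac{s-1}2$ and $j-\frac{r-1}2$ have absolute value at most $\frac12$. There $N_{ij}=m_sm_r$, and each offset is $0$ for a side of odd size and $\pm\frac12$ for a side of even size. The offsets sum to $k-\frac n2$, so the least value of the denominator $k(n-k)=\frac{n^2}4-(k-\frac n2)^2$ at these points is $(n^2-\varepsilon_{n,s}^2)/4$. Thus $\max\rho_{ij}=\beta_{n,s}$. \qed

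\section{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

Relabeling the vertices of $e$ preserves the hypothesis on $L$, and so does averaging. We may therefore assume that $L$ is invariant under relabeling. The coefficient of $f(X)$ in $L_{uv}(f)$ then depends only on $|X|$ and $|X\cap\{u,v\}|$.

For $T\subseteq e\setminus\{u,v\}$, write $T'=e\setminus(T+u+v)$, and let $c_{|T|}$ be the common coefficient of $f(T+u)$ and $f(T+v)$. Subtracting $\sum_Tc_{|T|}\Delta_{uv}f(T)$ from $L_{uv}(f)$ leaves only terms in $f(T)$ and $f(T+u+v)=f(T')$. Hence there are numbers $\eta_1,\dots,\eta_{n-2}$ such that, for all weight functions $f$,
\begin{equation}\label{normal}
L_{uv}(f)=\sum_{T\subseteq e\setminus\{u,v\}}c_{|T|}\,\Delta_{uv}f(T)
+\sum_{\emptyset\neq T\subseteq e\setminus\{u,v\}}\eta_{|T|}\,f(T).
\end{equation}

\noindent\textbf{The numbers $\eta_t$ vanish.}
Choose $R\subseteq e\setminus\{u,v\}$ of size $q$, and let $A=e\setminus(R+u)$, so that $v\in A$. Let $f(X)$ be $1$ if $X\cap A\notin\{\emptyset,A\}$ and $0$ otherwise. This is the ordinary cut function of the hyperedge $A$, a submodular weight function.

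Since $f(A)=0$, the projected weights of the pairs that cross $A$ sum to zero. They are all equal, because $f$ is invariant under the permutations that preserve $A$. So $L_{uv}(f)=0$. In \eqref{normal} we have $\Delta_{uv}f=0$, since $f$ does not depend on $u$. Also, $f(T)=1$ exactly when $T\not\subseteq R$. Hence
\[
\sum_{t=1}^{n-2}\eta_t\binom{q}{t}=\sum_{t=1}^{n-2}\eta_t\binom{n-2}{t}
\qquad(0\leq q\leq n-2).
\]
Taking $q=0$ shows that the right side is zero. Taking $q=1,2,\dots,n-2$ in turn then gives $\eta_1=\dots=\eta_{n-2}=0$.

\medskip\noindent\textbf{Isolating one coefficient.}
Take any $S,s,r,i,j$ as in Appendix~\ref{app:main}. For $X$ of type $(a,b)$, define
\[
h(X)=1_{a>i}\,1_{b\leq j},\qquad f(X)=h(X)+h(e\setminus X)+a(s-a)+b(r-b).
\]
Then $f$ is a weight function with $f(S)=1$. Its first two terms contribute $\Delta_{uv}h(T)+\Delta_{uv}h(T')$ to $\Delta_{uv}f(T)$.

If $u$ and $v$ are on the same side of $S$, the quadratic terms contribute $2$, and $\Delta_{uv}h\geq-1$ because $h$ is a monotone $0/1$ function of each of $a$ and $b$. If $u\in S$ and $v\notin S$, the quadratic terms contribute $0$, and for $T$ of type $(a,b)$,
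\[
\Delta_{uv}h(T)=(1_{a+1>i}-1_{a>i})(1_{b\leq j}-1_{b+1\leq j})=1_{(a,b)=(i,j)}.
\]
All second differences of $f$ are thus nonnegative, so $f$ is submodular. By \eqref{normal}, its projected cut at $S$ equals $N_{ij}\gamma_{i+j}$, where $\gamma_t=c_t+c_{n-2-t}$. The hypothesis gives
\begin{equation}\label{test}
1\leq N_{ij}\,\gamma_{i+j}\leq\beta\qquad\text{for all }s,i,j.
\end{equation}
For $0\leq t\leq n-2$, the left inequality with $(s,i,j)=(t+1,t,0)$ reads $\gamma_t\geq1/((t+1)(n-1-t))$. The right inequality then yields $\beta\geq\rho_{ij}$ for all $s,i,j$. By Appendix~\ref{app:main}, the largest of these numbers is $\beta_n$. \qed

\section{Proof of Theorem~\ref{thm:cons}}

The edge $\{u,v\}$ contributes $2g_{uv}$ to $\Delta_{uv}f(T)$. Every other edge misses $u$ or $v$ and contributes $0$. So \eqref{proj} gives
\[
w^*_{uv}=g_{uv}\sum_{t=0}^{n-2}\frac{\binom{n-2}{t}}{(t+1)(n-1-t)}
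=\frac{g_{uv}}{n(n-1)}\sum_{t=0}^{n-2}\binom{n}{t+1}
=\frac{2^n-2}{n(n-1)}\,g_{uv},
\]
as claimed. \qed

\end{document}
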